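\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\Proj}{\operatorname{Proj}}

\title{Shorter Steps Can Speed Up Local LMO,\\ but Not on Rough Problems!}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local LMO minimizes a linear model over the feasible points within a given radius of the current iterate. \citet{rm} proved that it is a projection method for every radius up to the Polyak radius. They also proved that the Polyak radius itself gives the rate $O(K^{-1/(2-\vartheta)})$ on convex objectives with $\vartheta$-H\"older gradient. We ask whether this largest admissible radius is also the best one, and find that the answer depends on $\vartheta$. For $\vartheta<1/3$ it is the best: no deterministic rule for choosing admissible radii improves the rate, however much it adapts to the past. For $0.805\le\vartheta<1$ it is not: we construct an admissible rule whose worst-case error is smaller by a power of $K$. At $\vartheta=1$ the Polyak radius is optimal again, because no admissible rule beats the rate $K^{-(1+\vartheta)/2}$ of the deep-cut projection methods for any $\vartheta$.
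\end{abstract}

\section{Introduction}

Our subject is the problem
\begin{equation}\label{eq:problem}
\min_{x\in\cX} f(x)
\end{equation}
and its solution by Local LMO \citep{fz,rgl}. Given $x_0\in\cX$ and radii $t_k>0$, this method computes
\begin{equation}\label{eq:llmo}
x_{k+1}\in\arg\min\{\inner{\nabla f(x_k)}{z}: z\in\cX,\ \norm{z-x_k}\le t_k\}.
\end{equation}
Norms without a subscript are Euclidean. The following assumption is in force throughout.

\begin{assumption}\label{ass:main}
The set $\cX\subseteq\R^d$ is closed and convex. The objective $f:\R^d\to\R$ is convex and differentiable, and attains its minimum $f_\star$ over $\cX$ on a non-empty set $\cX_\star$.
\end{assumption}

Write $a_k=f(x_k)-f_\star$. A radius $t_k$ is \emph{admissible} if it is at most the \emph{Polyak radius} $t(x_k)=a_k/\norm{\nabla f(x_k)}$. A run stops if it reaches $\cX_\star$. \citet{rm} showed that an admissible step is unique, and that it is the projection of $x_k$ onto the intersection of $\cX$ with a half-space containing $\cX_\star$. In particular,
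\begin{equation}\label{eq:fejer}
\norm{x_{k+1}-x_\star}^2\le\norm{x_k-x_\star}^2-t_k^2\qquad\text{for all }x_\star\in\cX_\star .
\end{equation}

Their identity holds on a whole interval of radii, but their rate $O(K^{-1/(2-\vartheta)})$ concerns only its right endpoint. That endpoint is the obvious choice, since it gives the best bound in \eqref{eq:fejer}. We ask whether it is the right choice over many steps:
\begin{center}
\emph{Can Local LMO converge faster by using radii smaller than the Polyak radius?}
\end{center}

\subsection{A family of radius rules}

The gradient is constant on $\cX_\star$, and we write $G_\star$ for its norm there. For $\vartheta\in(0,1]$, let $\cF_\vartheta$ be the class of instances $(f,\cX,x_0)$, in any dimension, that satisfy Assumption~\ref{ass:main} and
\begin{equation}\label{eq:class}
\norm{\nabla f(x)-\nabla f(y)}\le\norm{x-y}^\vartheta\ \ (x,y\in\R^d),\qquad \operatorname{dist}(x_0,\cX_\star)\le1,\qquad G_\star\le1 .
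\end{equation}
Replacing $(f,\cX,x_0)$ by $(f(R\,\cdot)/M,\cX/R,x_0/R)$ preserves admissible runs. Other fixed positive bounds in \eqref{eq:class} would therefore change our results only by constant factors. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\vartheta$.

A \emph{rule} is a deterministic map that returns an admissible $t_k$. It may use $\vartheta$, $f_\star$, the horizon $K$, the entire set $\cX$, and the history $(x_j,f(x_j),\nabla f(x_j))_{j\le k}$. Its memory and computation are unrestricted. The best guarantee available from a rule is
\[
\cE_K(\vartheta)=\inf_{\text{rules}}\ \sup_{\cF_\vartheta}\ \min_{0\le k\le K}a_k ,\qquad K\ge1 .
\]
Let $\cP_K(\vartheta)$ be the worst-case error of the Polyak rule $t_k=t(x_k)$. The rate of \citet{rm} gives
\begin{equation}\label{eq:known}
\cE_K(\vartheta)\le\cP_K(\vartheta)\le25\,K^{-1/(2-\vartheta)} .
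\end{equation}
An elementary example (Proposition~\ref{prop:zigzag}) shows that $\cP_K(\vartheta)\asymp K^{-1/(2-\vartheta)}$. The question is whether $\cE_K$ is of smaller order.

\subsection{Contributions}

\begin{itemize}
\item \textbf{The Polyak radius is optimal on rough problems (Theorem~\ref{thm:rough}).} For $0<\vartheta<1/3$ we prove $\cE_K\asymp K^{-1/(2-\vartheta)}$. The lower bound covers all adaptive rules. It is polynomially larger than the oracle lower bound $K^{-(1+3\vartheta)/2}$.

\item \textbf{Shorter steps are faster on nearly smooth problems (Theorem~\ref{thm:fast}).} For $0.805\le\vartheta<1$ we construct a rule with a strictly better exponent than \eqref{eq:known}. It uses no momentum and never exceeds the Polyak radius.

\item \textbf{No admissible rule beats the deep-cut rate (Theorem~\ref{thm:ceiling}).} For every $\vartheta\in(0,1]$ we prove $\cE_K\gtrsim K^{-(1+\vartheta)/2}$. For $\vartheta\ge1/3$ this holds even if the radii are chosen with complete knowledge of $f$.
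\end{itemize}
We do not determine where between $1/3$ and $0.805$ the answer changes.

\section{Related Literature}

\paragraph{Local linear oracles.}
The subproblem \eqref{eq:llmo} and its relation to projected gradient steps go back to \citet{fz}. \citet{rgl} analyze a range of radii. These include the fixed radius $R/\sqrt K$, where $R$ bounds the initial distance, which gives the rate $1/K$ for smooth objectives but need not be admissible. The closest work is that of \citet{rm}. Besides \eqref{eq:known}, they prove the rate $K^{-(1+\vartheta)/2}$ for projections onto localizing cuts of depth at least $t(x_k)$, and for the Polyak rule when $G_\star=0$. Their example of a large normal gradient slowing the method along a face is the starting point of our lower bounds. We know of no earlier minimax analysis over admissible radii.

\paragraph{Acceleration by stepsizes.}
\citet{ap} showed that the silver stepsizes accelerate gradient descent on smooth convex functions, and \citet{ba} extended this to proximal gradient descent. \citet{zj} and \citet{gsw} build such schedules by joining two shorter ones around a long step. They propagate an inequality that combines the distance, the gap and the gradient norm. Our Lemma~\ref{lem:block} follows their template. We prove it directly because we need constraints, H\"older gradients and a bound on every step length at the same time. Treating H\"older continuity as an additive error is an idea of \citet{dgn} and \citet{nes}.

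\paragraph{Lower bounds.}
The oracle bound $K^{-(1+3\vartheta)/2}$ comes from a smoothed maximum that reveals one coordinate per query \citep{ny,gn}. Our adversary extends this construction so that a long step restores the function value used up by earlier queries. The use of a steep region to punish a long step appears in \citet{ks}. The lower bounds of \citet{tfzh} and \citet{jh} for gradient descent concern predetermined schedules. Ours allow adaptive stepsizes, but rely on the bound on step length that admissibility imposes. Theorem~\ref{thm:ceiling} uses the sharpness of the Chebyshev bound for conjugate gradients \citep{gre}.

\section{Theory}

We first describe the instances behind all our lower bounds, which also explain why a short step can help. We then state the three theorems with sketches. Complete proofs are in the appendix.

\subsection{A valley on a face}

Let $0<\eps\le1$ and $G\ge4$. Let $\psi:\R^m\to[0,\infty)$ be convex and differentiable with a zero $y_\star$, and let $\chi(u)=\int_0^u\min\{s_+,1\}\,ds$. The \emph{valley} with cross-section $\psi$ is
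\begin{equation}\label{eq:valley}
f(u,\bar y,w)=\eps\chi(u)+\eps^{1+\vartheta}\psi(\bar y/\eps)+Gw,\qquad \cX=\{w=0\},\qquad x_0=(3,\eps y_0,0).
\end{equation}
Here $f_\star=0$ and $G_\star=G$. Suppose that $G$, the H\"older constant of $\nabla\psi$, and $\eps\norm{y_0-y_\star}$ are all $\lesssim1$. Then a rescaling that depends only on $\vartheta$ puts the valley in $\cF_\vartheta$. It is therefore enough to prove lower bounds on such valleys.

\begin{lemma}\label{lem:valley}
An admissible run on \eqref{eq:valley} has the form $x_k=(u_k,\eps y_k,0)$, where
\[
y_{k+1}=y_k-\gamma_k\nabla\psi(y_k),\qquad u_{k+1}=u_k-\eps^{2-\vartheta}\gamma_k\chi'(u_k),
\]
and $\gamma_k>0$ is given by $t_k=\eps\gamma_k\big(\norm{\nabla\psi(y_k)}^2+\eps^{2-2\vartheta}\chi'(u_k)^2\big)^{1/2}$. Moreover:
\begin{enumerate}
\item If $\psi(y_k)\le(G-3)\eps^{-\vartheta}$, then $\gamma_k\norm{\nabla\psi(y_k)}\le1$. If also $u_k\ge1$, then $\gamma_k\le\eps^{\vartheta-1}$.
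\item If $\sum_{j<k}\gamma_j\le2\eps^{\vartheta-2}$, then $u_k\ge1$ and $a_k\ge\eps/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
On a hyperplane, \eqref{eq:llmo} moves by $t_k$ against the tangential gradient $(\eps\chi'(u_k),\eps^\vartheta\nabla\psi(y_k),0)$. This gives the recursion. In part 1, $u_k\le3$ implies $a_k\le G\eps$, so $t_k\le\eps$. Part 2 follows from $\chi'\le1$ and $\chi(1)=1/2$.
\end{proof}

Admissibility thus limits the \emph{length} of a step across the valley, while progress along the valley is proportional to the \emph{stepsize} $\gamma_k$. A rule can spend several short steps on making $\nabla\psi$ small and then use one very large stepsize. Whether this pays depends on $\vartheta$.

\subsection{The Polyak radius is optimal on rough problems}

\begin{theorem}\label{thm:rough}
Let $0<\vartheta<1/3$. For every rule and every $K\ge1$ there is an instance in $\cF_\vartheta$, with $\cX$ a hyperplane in $\R^{K+2}$, on which $\min_{k\le K}a_k\gtrsim K^{-1/(2-\vartheta)}$. Consequently,
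\[
\cE_K(\vartheta)\asymp K^{-1/(2-\vartheta)} .
\]
\end{theorem}

\begin{proof}[Proof sketch]
We need a cross-section on which steps of length at most one have $\sum_{k<K}\gamma_k\lesssim K$. We take a smoothed maximum of pieces, and add one piece with a new coordinate at every step. The height of the new piece must decrease over time to remain consistent with earlier answers. After $n$ cautious steps, the slope of the pieces is about $n^{-1/2}$.

When a step pushes a piece below zero, it \emph{overshoots} into a region that no earlier iterate has visited. We place a quadratic wall in that region and add it to later pieces. Once the squared overshoots sum to one, these walls restore the height. A period of $n$ steps with unit squared overshoot then costs about $n$ in total stepsize, and the non-overshooting motion costs a constant per piece. The walls survive if the sequence of heights is square-summable, which is the condition $\vartheta<1/3$.
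\end{proof}

\subsection{Shorter steps are faster on nearly smooth problems}

Let $\varrho=1+\sqrt2$, and define
\[
\omega=\log_2\varrho-\frac{1-\vartheta}{2}\log_2(1+\varrho^2),\qquad
\vartheta_0=1-\frac{2(\log_2\varrho-1)}{\log_2(1+\varrho^2)}=0.8040\ldots
\]
Then $\omega>1$ exactly when $\vartheta>\vartheta_0$.

\begin{theorem}\label{thm:fast}
Let $\vartheta_0<\vartheta<1$. There is a rule, independent of $K$, such that on every instance in $\cF_\vartheta$ and for every $K\ge1$,
\[
\min_{0\le k\le K}a_k\ \lesssim\ K^{-\frac{\omega}{\omega+1-\vartheta}},\qquad\text{where}\quad\frac{\omega}{\omega+1-\vartheta}>\frac1{2-\vartheta}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
A projected gradient step is a Local LMO step whose radius is its length. While the gap exceeds $\eps$, every length up to $\eps/2$ is admissible. We use blocks of stepsizes built recursively. Each level doubles the number of steps, multiplies the total stepsize by $\varrho$, and multiplies the H\"older error by $1+\varrho^2$. A block of about $\eps^{-(1-\vartheta)/\omega}$ steps then has total stepsize one and error $O(\eps^2)$.

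The rule always runs the largest block whose step lengths it can certify in advance. Each block either allows a larger block next, lowers $f$ by order $\eps^2$, or lowers the squared distance to a minimizer by order $\eps$. The last two events can occur only $O(1/\eps)$ times before the gap halves.
\end{proof}

The gain is polynomial but small. At $\vartheta=0.9$ the exponent rises from $0.909$ to $0.918$. The rule uses the parameters of the class, and it uses projections to compute its radii. Theorem~\ref{thm:fast} thus shows what admissible radii can achieve, but does not give a universal or projection-free way to select them.

\subsection{No admissible rule beats the deep-cut rate}

\begin{theorem}\label{thm:ceiling}
Let $1/3\le\vartheta\le1$. For every $K\ge1$ there is one instance in $\cF_\vartheta$ on which every admissible run has $\min_{k\le K}a_k\gtrsim K^{-(1+\vartheta)/2}$. Hence $\cE_K(\vartheta)\gtrsim K^{-(1+\vartheta)/2}$ for all $\vartheta\in(0,1]$, and $\cE_K(1)\asymp1/K$.
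\end{theorem}

\begin{proof}[Proof sketch]
The cross-section is a sum of clipped quadratics, one for each dyadic range of stepsizes. A large stepsize is admissible only when the corresponding quadratic is unclipped, and it then at least doubles that component of the iterate. The Chebyshev bound limits how quickly the other steps can undo this. Large stepsizes are therefore rare.
\end{proof}

Both lower bounds use the direction of the steps as well as their length. With momentum, steps no longer than the Polyak radius reach the rate $K^{-\min\{1,(1+3\vartheta)/2\}}$ (Appendix~\ref{app:momentum}). For $0<\vartheta<1$ this is faster than any admissible rule for Local LMO.

\section{An Example}

To compare Theorem~\ref{thm:fast} with the Polyak rule itself, we need to know that \eqref{eq:known} is tight for that rule. A one-dimensional cross-section suffices. The iterates bounce between the two sides of the valley and never get close to its floor.

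\begin{proposition}\label{prop:zigzag}
For every $\vartheta\in(0,1]$, $\cP_K(\vartheta)\asymp K^{-1/(2-\vartheta)}$.
\end{proposition}

\begin{proof}
Take $\eps=K^{-1/(2-\vartheta)}$, $G=4$ and $r=1/24$. Let $\psi(y)=y^2/(2r)$ for $|y|\le r$ and $\psi(y)=|y|-r/2$ otherwise. Put
\[
c=\big[(1+\eps^{2-2\vartheta})(16+\eps^2+\eps^{2\vartheta})\big]^{-1/2}\in[1/6,1/4],
\]
and consider the linear recursion
\[
\gamma_k=c\big(u_k-\tfrac12+\eps^\vartheta(z_k-\tfrac r2)\big),\qquad z_{k+1}=\gamma_k-z_k,\qquad u_{k+1}=u_k-\eps^{2-\vartheta}\gamma_k .
\]
By Lemma~\ref{lem:valley}, this is the Polyak run with $y_k=(-1)^kz_k$ for as long as $z_k\ge r$ and $u_k\ge1$. Choose $z_0$ so that $\gamma_0=2z_0$, which gives $z_0\in[c,2c]$.

We claim that $z_k\in[r,1]$ and $u_k\in[2,3]$ for all $k\le K$. Suppose this holds up to some $k<K$. Then $3c/2\le\gamma_j\le1$ for $j\le k$, so $u_{k+1}\in[2,3]$ and $z_{k+1}\le1$. The deviations $e_j=z_j-\gamma_j/2$ satisfy $e_0=0$ and
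\[
e_{j+1}=-(1-c\eps^\vartheta)e_j+\tfrac c2(u_j-u_{j+1}).
\]
Thus $|e_k|\le c/2$, and $z_{k+1}=\gamma_k/2-e_k\ge c/4\ge r$. This proves the claim, and it follows that $a_k\ge3\eps/2$ for all $k\le K$.
\end{proof}

\section{Conclusion}

The largest admissible radius is minimax optimal for $\vartheta<1/3$ and for $\vartheta=1$. It is polynomially suboptimal for $\vartheta_0<\vartheta<1$. For every $\vartheta$, the best admissible exponent lies between the two exponents of \citet{rm}, namely $1/(2-\vartheta)$ and $(1+\vartheta)/2$. Its exact value for $1/3\le\vartheta<1$ remains open. We also do not know whether Theorem~\ref{thm:rough} extends to randomized rules.

\appendix

\section{Proof of Theorem~\ref{thm:rough}: optimality on rough problems}

\paragraph{Proof outline.}
We define a smoothed maximum (Lemma~\ref{lem:max}) and an adversary that adds one piece per step (Lemma~\ref{lem:inv}). Its answers come from a single H\"older-smooth convex function (Lemma~\ref{lem:consistent}). Its walls keep the new pieces high (Lemma~\ref{lem:persist}), and this bounds the sum of the stepsizes.

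Throughout this section,
\[
\alpha=\frac1{2\vartheta}-1>\frac12,\qquad \beta=\frac1{2\alpha}<1,\qquad q=1+\frac1\vartheta,\qquad \zeta=\sum_{n\ge1}n^{-2\alpha},\qquad c=\frac1{8\zeta}.
\]
Note that $\beta/\vartheta=1+1/\alpha$ and $c\le c\sqrt\zeta\le1/8$. We write $y[j]$ for the $j$-th coordinate of $y$.

\subsection{A smoothed maximum}

For a vector $\ell$ of any finite length, let
\[
\Psi(\ell)=\max_{p\ge0,\ \norm{p}_1\le1}\Big\{\inner p\ell-\tfrac{\beta}{1+\beta}\norm p_1^{1+1/\beta}-\tfrac1q\norm p^q\Big\}.
\]

\begin{lemma}\label{lem:max}
\begin{enumerate}
\item The function $\Psi$ is convex and nondecreasing in each coordinate, and $0\le\Psi(\ell)\le(\max_j\ell[j])_+$. Its gradient is the unique maximizer $p(\ell)$, and $\norm{p(\ell)-p(\ell')}\le2\norm{\ell-\ell'}^\vartheta$.
\item Suppose $\max_j\ell[j]\le1/2$. Put $p=p(\ell)$ and $\lambda=\norm p_1^{1/\beta}$. Then $p[j]>0$ implies $\ell[j]>\lambda$, and
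\begin{equation}\label{eq:threshold}
\max_j\ell[j]\le\lambda+\lambda^{1+1/\alpha}\le2\lambda .
\end{equation}
Appending coordinates of size at most $\lambda$ to $\ell$ leaves $\Psi$ unchanged and pads $p$ with zeros.
\end{enumerate}
\end{lemma}

\begin{proof}
The maximand is affine in $\ell$ and strictly concave in $p$. This gives part 1 except for the H\"older bound. Adding the optimality conditions of $p=p(\ell)$ and $p'=p(\ell')$ gives
\[
\inner{\ell-\ell'}{p-p'}\ge\inner{\norm p^{q-2}p-\norm{p'}^{q-2}p'}{p-p'}\ge2^{2-q}\norm{p-p'}^q ,
\]
where the last inequality is standard for $q\ge2$. The H\"older bound follows.

For part 2, drop the constraint $\norm p_1\le1$. The necessary and sufficient optimality conditions become
\[
\ell[j]\le\lambda+\norm p^{q-2}p[j],\qquad\text{with equality if }p[j]>0 .
\]
They force $\lambda\le1/2$, so the dropped constraint holds. All claims follow from these conditions and from $\norm p^{q-2}p[j]\le\norm p_1^{q-1}=\lambda^{\beta/\vartheta}$.
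\end{proof}

\subsection{The adversary}

Fix a rule and a valley with $G=4$ and $\eps\le1$. We construct the cross-section on $\R^K$, with coordinates $0,\dots,K-1$ and $y_0=0$. Step $k$ leads from $y_k$ to $y_{k+1}$.

During the run some indices are \emph{retired}. A retired index $i$ has a retirement step $m_i$, a threshold $\tau_i$, an overshoot $o_i>0$, and a convex \emph{wall}
\[
\phi_i(y)=\int_0^{y[i]-\tau_i}\min\{s_+,o_i\}\,ds .
\]
The \emph{mass} of a set of retired indices is $\sum o_i^2$. Steps are grouped into consecutive \emph{epochs}. An epoch ends as soon as the indices retired during it have mass at least one. Let $W_k$ be the set of indices retired before step $k$, either in the epoch of step $k$ or in the preceding epoch.

At step $k$ the adversary defines the new piece $\ell_k$ by
\begin{equation}\label{eq:piece}
U_k(y)=c(k+1)^{-\alpha}+c\sum_{i\in W_k}(k-m_i)^{-\alpha}\phi_i(y),\qquad \ell_k(y)=U_k(y)-y[k].
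\end{equation}
It answers with the value and gradient at $y_k$ of $\psi_k=\Psi(\ell_0,\dots,\ell_k)$. Let $p_k$ be the maximizer at $y_k$, padded with zeros, and let $\lambda_k=\norm{p_k}_1^{1/\beta}$. The rule now determines $\gamma_k$. With $b_k=\gamma_kp_k$, the step is
\begin{equation}\label{eq:update}
y_{k+1}=y_k+b_k-\sum_{j\le k}b_k[j]\nabla U_j(y_k).
\end{equation}
Every index $j$ with $b_k[j]>\max\{0,\ell_j(y_k)\}$ is then retired, with
\[
m_j=k,\qquad \tau_j=U_j(y_k),\qquad o_j=b_k[j]-\ell_j(y_k).
\]
Since $y_k[j]=0$ for $j\ge k$, the height of the new piece is $\delta_k:=\ell_k(y_k)=U_k(y_k)>0$.

\begin{lemma}\label{lem:inv}
The following statements hold throughout the run.
\begin{enumerate}
\item Each epoch has mass less than $5$, and each $W_k$ has mass less than $6$. For all vectors $y$ and $b$,
\begin{equation}\label{eq:bessel}
\Big\|\sum_{j\le k}b[j]\nabla U_j(y)\Big\|\le\tfrac12\norm b .
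\end{equation}
\item We have $\max_{j\le k}\ell_j(y_k)\le1/2$ and $\norm{b_k}\le2$. For $k\ge j$, $U_j(y_k)$ is nonincreasing in $k$ and at most $\delta_j\le1/2$.
\item Up to and including the retirement step of $j$, we have $y_{k+1}[j]=y_k[j]+b_k[j]$.
\item If $m_i<k$, then $\ell_i(y_k)<0$ and $z_{k,i}:=y_k[i]-\tau_i\in(0,o_i]$. Moreover, $z_{m_i+1,i}=o_i$, $b_k[i]=0$, and
\[
z_{k+1,i}=(1-\theta_{k,i})z_{k,i},\qquad \theta_{k,i}:=c\sum_{j\le k:\ i\in W_j}b_k[j](j-m_i)^{-\alpha}\le\tfrac14 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the step. Suppose that every step before $k$ retired mass at most $4$. Then completed epochs have mass less than $5$, and $W_0,\dots,W_k$ have mass less than $6$. The gradient of $\phi_i$ is supported on coordinate $i$ and has norm at most $o_i$. By Cauchy--Schwarz, the square of the left side of \eqref{eq:bessel} is therefore at most
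\[
c^2\sum_io_i^2\Big(\sum_{j:\,i\in W_j}|b[j]|(j-m_i)^{-\alpha}\Big)^2
\le c^2\zeta\sum_jb[j]^2\sum_{i\in W_j}o_i^2\le\tfrac6{64}\norm b^2 .
\]

For $i\in W_k$ we have $\phi_i(y_k)=z_{k,i}^2/2\le o_i^2/2$, so $\delta_k\le4c\le1/2$. An unretired index $j\le k$ has $y_k[j]\ge0$, and hence $\ell_j(y_k)\le\delta_j$. A retired index has $\ell_j(y_k)<0$. Thus $\max_j\ell_j(y_k)\le1/2$ and $\psi_k(y_k)\le1/2$. By Lemma~\ref{lem:valley}, the step \eqref{eq:update} has length at most one. Then \eqref{eq:bessel} gives $\norm{b_k}\le2$.

By Lemma~\ref{lem:max}, $b_k[j]>0$ implies $\ell_j(y_k)>0$. So retired indices have $b_k[i]=0$, and no index is retired twice. It also follows that a newly retired index has $o_j\le b_k[j]$, so step $k$ retires mass at most $4$.

An unretired coordinate does not appear in $U_0,\dots,U_k$. This gives part 3, and it gives $z_{k+1,j}=o_j$ if $j$ is retired in step $k$. For an index retired earlier, the derivative of $\phi_i$ at $y_k$ is $z_{k,i}$, so \eqref{eq:update} gives the recursion in part 4. Here $\theta_{k,i}\le c\sqrt\zeta\norm{b_k}\le1/4$. Thus no wall appearing in $U_0,\dots,U_k$ increases during step $k$. Finally, every retired $i$ satisfies $U_i(y_{k+1})\le\tau_i<y_{k+1}[i]$, that is, $\ell_i(y_{k+1})<0$.
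\end{proof}

\begin{lemma}\label{lem:consistent}
The function $\psi=\psi_{K-1}$ is convex and non-negative, and its gradient is $\vartheta$-H\"older with constant $6$. It has a zero of norm at most $3\sqrt K$. For every $k<K$, its value and gradient at $y_k$ equal those of $\psi_k$.
\end{lemma}

\begin{proof}
Convexity follows from Lemma~\ref{lem:max}, since each $\ell_j$ is convex. Let $M(y)$ be the matrix with columns $\nabla U_j(y)$, so that $\nabla\psi(y)=(M(y)-I)\,p(\ell(y))$. By \eqref{eq:bessel}, $\norm{M(y)}\le1/2$, and the map $y\mapsto\ell(y)$ is $3/2$-Lipschitz. Each $\nabla U_j$ is $c$-Lipschitz. For $\norm p_1\le1$ we therefore have $\norm{(M(y)-M(y'))p}\le\min\{1,c\norm{y-y'}\}$. The H\"older constant of $\nabla\psi$ is thus at most $\frac32\cdot2\cdot\frac32+1\le6$.

Let $y_\star$ agree with $y_K$ on the retired coordinates and equal $1$ elsewhere. By Lemma~\ref{lem:inv}, all pieces are negative at $y_\star$, and all its coordinates lie in $[0,5/2]$. This is the required zero.

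For the last claim, Lemma~\ref{lem:max} shows that it is enough to prove $\ell_j(y_k)\le\lambda_k$ for $j>k$. Use \eqref{eq:piece} to write $\delta_k=\sum_r\mu_rn_r^{-\alpha}$, with integers $n_r\ge1$ and weights $\mu_r\ge0$ of total at most $4c\le1/2$. Put $\delta'=\sum_r\mu_r(n_r+1)^{-\alpha}$.

If $m_i\ge k$, then $y_k[i]\le y_{m_i}[i]<\tau_i$, so $\phi_i(y_k)=0$. If $j>k$, $i\in W_j$ and $m_i<k$, then $i\in W_k$. These two facts give $\ell_j(y_k)\le\delta'$ for all $j>k$. By Jensen's inequality and $\alpha^\alpha\ge1/2$,
\[
(\delta')^{1+1/\alpha}\le2^{-1/\alpha}\sum_r\mu_r(n_r+1)^{-\alpha-1}\le\alpha\sum_r\mu_r(n_r+1)^{-\alpha-1}\le\delta_k-\delta' .
\]
Together with \eqref{eq:threshold}, this gives $\delta'+(\delta')^{1+1/\alpha}\le\lambda_k+\lambda_k^{1+1/\alpha}$. Hence $\delta'\le\lambda_k$.
\end{proof}

\subsection{The walls persist}

Let $N_e$ be the total number of steps in epochs $e-1$ and $e$. Epochs before the first are empty, and the last epoch may be incomplete. Then $\sum_eN_e\le2K$.

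\begin{lemma}\label{lem:persist}
If step $k$ belongs to epoch $e$, then $\lambda_k\ge\frac c{16}N_e^{-\alpha}$.
\end{lemma}

\begin{proof}
By \eqref{eq:threshold}, it is enough to show $\delta_k\ge\frac c8N_e^{-\alpha}$. In the first epoch this follows from the constant term of \eqref{eq:piece}.

Otherwise, fix an index $i$ retired in epoch $e-1$. For $m_i<j<k$ put $B_j=\sum_{m<k}b_m[j]$. By Lemma~\ref{lem:inv} and the retirement condition, $B_j\le\delta_j$ if $j$ is not retired before step $k$. If it is, then $B_j=\tau_j+o_j\le\delta_j+o_j$ and $j\in W_k$. Furthermore,
\[
\delta_j\le c(j+1)^{-\alpha}+\frac c2\sum_{i'\in W_j}(j-m_{i'})^{-\alpha}o_{i'}^2 .
\]
The union of these sets $W_j$ consists of indices retired before step $k$ in epochs $e-2$, $e-1$ and $e$. It has mass less than $11$. The triangle inequality in $\ell_2$, over $m_i<j<k$, now gives
\[
\norm{(\delta_j)}\le c\sqrt\zeta\,(1+\tfrac{11}2)<1,\qquad \norm{(B_j)}\le1+\sqrt6<4 .
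\]
It follows that
\[
\sum_{m_i<m<k}\theta_{m,i}\le c\sum_{m_i<j<k}B_j(j-m_i)^{-\alpha}\le4c\sqrt\zeta\le\tfrac12 .
\]
Thus $z_{k,i}\ge o_i/2$ and $\phi_i(y_k)\ge o_i^2/8$. Epoch $e-1$ has mass at least one, and $k-m_i\le N_e$. The bound on $\delta_k$ now follows from \eqref{eq:piece}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rough}}

Since $\norm{p_k}_1=\lambda_k^\beta$, we have $\gamma_k=\lambda_k^{-\beta}\sum_jb_k[j]$. Split each positive $b_k[j]$ into $d_{k,j}=\min\{b_k[j],\ell_j(y_k)\}$ and a remainder. The remainder is $o_j$ if $k=m_j$ and zero otherwise.

Fix $j$ and consider the steps with $b_k[j]>0$. Up to its retirement, $\ell_j$ decreases by at least $b_k[j]$ in step $k$. The intervals $[\ell_j(y_k)-d_{k,j},\,\ell_j(y_k)]\subseteq[0,1]$ therefore have disjoint interiors. Since $\lambda_k\ge\ell_j(y_k)/2$,
\[
\sum_kd_{k,j}\lambda_k^{-\beta}\le2\int_0^1s^{-\beta}\,ds=\frac2{1-\beta}.
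\]
If $j$ is retired in epoch $e$, then Lemma~\ref{lem:persist} and $2\alpha\beta=1$ give
\[
o_j\lambda_{m_j}^{-\beta}\le1+o_j^2\lambda_{m_j}^{-2\beta}\le1+(16/c)^2N_e\,o_j^2 .
\]
There are $K$ indices, and each epoch has mass less than $5$. Summing, we obtain
\[
\sum_{k<K}\gamma_k\le CK,\qquad C=\frac2{1-\beta}+1+10\,(16/c)^2 .
\]

The constant $C$ does not depend on $\eps$, so we may run the construction with $\eps=(CK)^{-1/(2-\vartheta)}$. Then $\eps\norm{y_0-y_\star}\le3$. By Lemma~\ref{lem:consistent}, the valley rescales into $\cF_\vartheta$, and the rule produces exactly the constructed run on it. Part 2 of Lemma~\ref{lem:valley} gives $a_k\ge\eps/2$ for all $k\le K$. The matching upper bound is \eqref{eq:known}. \qed

\section{Proof of Theorem~\ref{thm:fast}: a faster admissible rule}

\paragraph{Proof outline.}
Lemma~\ref{lem:block} measures the progress of a block of projected gradient steps, and Lemma~\ref{lem:length} bounds the lengths of its steps. We then define the rule, check that it is admissible, and count the steps needed to halve the gap.

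Put $h=\sqrt2-1=1/\varrho$. For $x\in\cX$, let $\sigma(x)$ be the least norm of a vector in $\nabla f(x)+N_\cX(x)$, where $N_\cX$ is the normal cone. Then $\sigma(x)\le\norm{\nabla f(x)}$, and
\begin{equation}\label{eq:slope}
f(z)\ge f(x)-\sigma(x)\norm{z-x}\qquad\text{for all }z\in\cX .
\end{equation}
Write $D_f(x,z)=f(x)-f(z)-\inner{\nabla f(z)}{x-z}$ and $q=1+1/\vartheta$. We use the following consequence of \eqref{eq:class}, proved in \citet[Appendix C]{rm}:
\begin{equation}\label{eq:conj}
D_f(x,z)\ge\tfrac1q\norm{\nabla f(x)-\nabla f(z)}^q .
\end{equation}

\subsection{Blocks of stepsizes}

A step with stepsize $T$ maps $x$ to $\Proj_\cX(x-T\nabla f(x))$. Fix $T_0>0$ and set $T_j=\varrho^jT_0$ for every integer $j$. Define blocks $S_j$ of stepsizes and errors $E_j$ by
\begin{align*}
S_j&=(T_j), & E_j&=T_j^{2/(1-\vartheta)} &&(j\le0),\\
S_{j+1}&=(S_j,\ hT_j,\ S_j), & E_{j+1}&=(1+\varrho^2)E_j &&(j\ge0).
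\end{align*}
For $j\ge0$, the block $S_j$ has $2^{j+1}-1$ steps.

\begin{lemma}\label{lem:block}
If $S_j$ leads from $x\in\cX$ to $z$, then for every $u\in\cX$,
\begin{equation}\label{eq:block}
\norm{z-u}^2+2T_j\big(f(z)-f(u)\big)+T_j^2\sigma(z)^2\le\norm{x-u}^2+E_j .
\end{equation}
\end{lemma}

\begin{proof}
\emph{A single step.} Let $j\le0$, $T=T_j$ and $\xi=\nabla f(z)-\nabla f(x)$. The projection inequality and convexity give
\[
\norm{z-u}^2+2T\big(f(z)-f(u)\big)\le\norm{x-u}^2-\norm{z-x}^2+2TD_f(z,x).
\]
Since $(x-z)/T+\xi\in\nabla f(z)+N_\cX(z)$, we also have $T^2\sigma(z)^2\le\norm{x-z+T\xi}^2$. Add the two inequalities and use $\inner\xi{z-x}=D_f(z,x)+D_f(x,z)$. This gives \eqref{eq:block} with error $T^2\norm\xi^2-2TD_f(x,z)$. By \eqref{eq:conj}, the error is at most
\[
\max_{s\ge0}\big(T^2s^2-2Ts^q/q\big)=(1-2/q)\,T^{2/(1-\vartheta)}\le E_j .
\]

\emph{Joining two blocks.} Assume \eqref{eq:block} at level $j\ge0$. This part uses only convexity and that hypothesis, so we may rescale $f$ and take $T_j=1$. Let the first copy of $S_j$ end at $x'$, the middle step at $y$, and the second copy at $z$.

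Put $g=\nabla f(x')$ and $p=(x'-y)/h$. Let $v\in g+N_\cX(x')$ have norm $\sigma(x')$, and put $e=\norm v^2-\norm p^2$. Since $p-g\in N_\cX(y)$, every $u\in\cX$ satisfies
\begin{equation}\label{eq:approx}
f(u)-f(x')\ge\inner g{u-x'}\ge\inner p{u-y}+\inner v{y-x'}\ge\inner p{u-x'}-\tfrac h2e .
\end{equation}
The last step uses $\inner vp-\norm p^2\le e/2$. Taking $u=x'$ shows that $e\ge0$. In the original scale, this says
\begin{equation}\label{eq:middle}
\norm{y-x'}\le hT_j\sigma(x').
\end{equation}

Expanding $\norm{x'-hp-u}^2$ and applying \eqref{eq:approx} gives
\[
\norm{y-u}^2+2h\big(f(x')-f(u)\big)\le\norm{x'-u}^2+h^2\norm v^2 .
\]
Add \eqref{eq:block} for both copies of $S_j$, and put $\Delta=f(z)-f(x')$. Using $2+h=\varrho$, $\varrho^2-1=2\varrho$ and $1-h^2=2h$, we get
\begin{equation}\label{eq:join}
\norm{z-u}^2+2\varrho\big(f(z)-f(u)\big)+\varrho^2\sigma(z)^2
\le\norm{x-u}^2+2E_j+2\big[\sqrt2\,\Delta+\varrho\,\sigma(z)^2-h\norm v^2\big].
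\end{equation}

To bound the bracket, put $d=z-x'$. Apply \eqref{eq:block} to the second copy, first with $u=x'$ and then with $u=z$:
\[
\norm d^2+2\Delta+\sigma(z)^2\le h^2\norm p^2+E_j,\qquad \sigma(z)^2\le\norm{d+hp}^2+E_j .
\]
Average these two inequalities and use $\inner pd\le\Delta+he/2$, which is \eqref{eq:approx} at $u=z$. The result is
\[
(1-h)\Delta+\sigma(z)^2\le h^2\big(\norm p^2+e/2\big)+E_j\le h^2\norm v^2+E_j .
\]
Multiplying by $\varrho$ shows that the bracket in \eqref{eq:join} is at most $\varrho E_j$. Since $2+2\varrho=1+\varrho^2$, this proves \eqref{eq:block} at level $j+1$.
\end{proof}

\begin{lemma}\label{lem:length}
Let $x,u\in\cX$. When $S_j$ starts from $x$, each of its steps has length at most
\[
6\big(\norm{x-u}^2+h^2T_j^2\sigma(u)^2+E_j\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $S_j$ end at $x'$, and put $D=\norm{x-u}^2+T_j^2\sigma(u)^2+E_j$. By \eqref{eq:block} and \eqref{eq:slope},
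\begin{equation}\label{eq:D}
\big(\norm{x'-u}-T_j\sigma(u)\big)^2+T_j^2\sigma(x')^2\le D .
\end{equation}
For $j\le0$, this gives $\norm{x'-x}\le\norm{x-u}+T_j\sigma(u)+\sqrt D\le\varrho\sqrt D$. The claim follows because $\varrho h=1$ and $\varrho^2<6$.

Now assume the claim at level $j\ge0$ and consider $S_{j+1}$. The steps of the first copy have length at most $6\sqrt D$. By \eqref{eq:middle} and \eqref{eq:D}, the middle step has length at most $h\sqrt D$. For the second copy, use the claim with $x'$ in place of $u$. Its steps have length at most $6(2h^2D+E_j)^{1/2}$. All three bounds are at most $6(D+E_j)^{1/2}$. This suffices, since $hT_{j+1}=T_j$ and $2E_j\le E_{j+1}$.
\end{proof}

\subsection{The rule}

The rule works in stages with targets $\eps=1,\frac12,\frac14,\dots$. A stage ends at its first iterate with gap at most $\eps$, even in the middle of a block. In the stage with target $\eps$, put $\tau=\eps/12$. Let $J\ge0$ be the least integer with $2^{-2J\omega/(1-\vartheta)}\le\tau^2/24$, and take $T_0=\varrho^{-J}$. Then
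\begin{equation}\label{eq:J}
T_J=1,\qquad E_J=2^{-2J\omega/(1-\vartheta)}\le\tau^2/24,\qquad 2^J\lesssim\eps^{-(1-\vartheta)/\omega}.
\end{equation}
The stage repeats the following two instructions.
\begin{enumerate}
\item At the current point $x$, choose the largest integer $j\le J$ with $T_j\sigma(x)\le\tau$.
\item For each stepsize $T$ of $S_j$ in turn, use the radius $t_k=\norm{\Proj_\cX(x_k-T\nabla f(x_k))-x_k}$.
\end{enumerate}

We check by induction that these radii are admissible and reproduce the projected gradient steps. Fix $x_\star\in\cX_\star$ with $\norm{x_0-x_\star}\le1$. If all earlier steps were admissible, then \eqref{eq:fejer} and \eqref{eq:class} give $\norm{\nabla f(x_k)}\le2$. Within a stage, therefore, $t(x_k)>\eps/2$. Lemma~\ref{lem:length} with $u=x$ gives $t_k\le6\tau=\eps/2$, and $t_k>0$ because $x_k\notin\cX_\star$.

The projected gradient point minimizes $\inner{\nabla f(x_k)}z+\norm{z-x_k}^2/(2T)$ over $\cX$. It therefore solves \eqref{eq:llmo} at the radius $t_k$. Since an admissible step is unique, this point is $x_{k+1}$.

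\subsection{Proof of Theorem~\ref{thm:fast}}

Since $a_0\le2$, each stage starts with gap at most $2\eps$. Divide its blocks into \emph{climbs}, that is, maximal sequences of consecutive blocks with strictly increasing levels. We first count the climbs other than the last one.

By \eqref{eq:block} with $u=x$, a block of level $j$ from $x$ to $z$ satisfies
\begin{equation}\label{eq:descent}
f(z)-f(x)\le\frac{E_j-T_j^2\sigma(z)^2}{2T_j}.
\end{equation}
The ratio $E_j/T_j$ at least doubles from each level to the next. Over one climb, the terms $E_j/(2T_j)$ therefore sum to at most $E_J\le\tau^2/24$.

Let $N_1$ climbs end at level $J$. By \eqref{eq:block} with $u=x_\star$, the last block of each lowers the squared distance to $x_\star$ by at least $2\eps-E_J\ge\eps$. No step increases this distance, so $N_1\le1/\eps$. By \eqref{eq:descent}, each such climb raises $f$ by at most $\tau^2/24$.

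Let $N_2$ climbs end at a level $j<J$. The next block has level at most $j$, so the endpoint $z$ satisfies $T_j\sigma(z)>h\tau$. Since $T_j\le1$ and $h^2/2>1/12$, inequality \eqref{eq:descent} shows that the climb lowers $f$ by at least $\tau^2/24$. The gap stays non-negative, so $(N_2-N_1)\tau^2/24\le2\eps$. The stage thus has $\lesssim1/\eps$ climbs.

In one climb, the blocks of non-negative level contain at most $2^{J+2}$ steps. The remaining blocks are single steps. Their levels satisfy $T_{j+1}>\tau/2$, because $\sigma\le2$ at the iterates, so there are $\lesssim1+\log(1/\eps)$ of them. By \eqref{eq:J}, the stage has $\lesssim\eps^{-1-(1-\vartheta)/\omega}$ steps. Summing this geometric sequence over the stages proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:ceiling}: a bound for all admissible runs}

\paragraph{Proof outline.}
We build one clipped quadratic for each range of stepsizes, check that admissibility keeps all steps short, and then count the large stepsizes.

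Write $\norm y_A=\inner{Ay}y^{1/2}$. We use the sharpness of the Chebyshev bound \citep[Section 3.1]{gre} in the following form. For $K\ge1$, $\mu>0$ and $\kappa>1$, there are a symmetric matrix $A$ with spectrum in $[\mu,\kappa\mu]$ and a vector $y\ne0$ such that
\begin{equation}\label{eq:cheb}
\norm{Q(A)y}_A\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^K\norm y_A
\end{equation}
for every polynomial $Q$ of degree at most $K$ with $Q(0)=1$.

\subsection{The instance}

Let $\eps\le1$, $\Gamma=\eps^{\vartheta-1}$, $n=\Gamma^{1/(1+\vartheta)}$ and $m=\lceil\log_2n\rceil$. For $1\le i\le m$, put
\[
\Gamma_i=2^{-i}\Gamma,\qquad n_i=2^{-4i/5}n\ge\tfrac12,\qquad \sqrt{\kappa_i}=1+2n_i\le4n_i,\qquad \mu_i=\frac3{\Gamma_i},\qquad r_i=\frac1{\Gamma_i\sqrt{\mu_i}} .
\]
Take $A_i$ and $y_0^i$ from \eqref{eq:cheb} with parameters $\mu_i$ and $\kappa_i$, scaled so that $\norm{y_0^i}_{A_i}=r_i$. On the product of the corresponding spaces, define
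\[
\psi(y)=\sum_{i=1}^m\psi^i(y^i),\qquad \psi^i(y^i)=\int_0^{\norm{y^i}_{A_i}}\min\{s,r_i\}\,ds .
\]
We use the valley with this cross-section and $G=67$. For $\vartheta=1$ the sum is empty.

The gradient $\nabla\psi^i(y^i)$ equals $A_i^{1/2}$ applied to the projection of $A_i^{1/2}y^i$ onto the ball of radius $r_i$. It is a positive multiple of $A_iy^i$, has norm at most $\sqrt{\kappa_i}/\Gamma_i$, and is $3\kappa_i/\Gamma_i$-Lipschitz. Since $\vartheta\ge1/3$, its H\"older constant is at most
\[
3\kappa_i^{(1+\vartheta)/2}/\Gamma_i\le48\,n_i^{1+\vartheta}/\Gamma_i\le48\cdot2^{-i/15}.
\]
These constants are summable. Also $\norm{y_0^i}\le r_i/\sqrt{\mu_i}=1/3$, so $\eps\norm{y_0}\lesssim1$. The valley therefore rescales into $\cF_\vartheta$.

\subsection{Proof of Theorem~\ref{thm:ceiling}}

\emph{All steps in $y$ have length at most one.} Suppose this holds before step $k$. We have $\inner{A_iy}y\ge\norm{A_iy}\norm y/\sqrt{\kappa_i}$ for every $y$. A step of length at most one thus cannot increase $\norm{y^i}$ when $\norm{y^i}\ge\sqrt{\kappa_i}/2$. Hence $\norm{y_k^i}\le2\sqrt{\kappa_i}$, and
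\[
\psi(y_k)\le\sum_i2\kappa_i/\Gamma_i\le64\,n^{1-\vartheta}=64\,\eps^{-(1-\vartheta)^2/(1+\vartheta)}\le64\,\eps^{-\vartheta},
\]
where we used $\vartheta\ge1/3$ again. Part 1 of Lemma~\ref{lem:valley} completes the induction.

\emph{Large stepsizes are rare.} If $\norm{y_k^i}_{A_i}\ge r_i$, then $\norm{\nabla\psi^i(y_k^i)}\ge r_i\sqrt{\mu_i}=1/\Gamma_i$. A step with $\gamma_k>\Gamma_i$ must therefore start from $\norm{y_k^i}_{A_i}<r_i$. It multiplies $y_k^i$ by $I-\gamma_kA_i$, whose eigenvalues are all below $-2$. Every other step multiplies $y_k^i$ by $I-sA_i$ for some scalar $s$, and all these matrices commute.

Suppose that $M_i\ge1$ of the first $K$ steps have $\gamma_k>\Gamma_i$. At the start of the last one, \eqref{eq:cheb} gives
\[
r_i>\norm{y_k^i}_{A_i}\ge2^{M_i-1}\Big(\frac{n_i}{1+n_i}\Big)^Kr_i\ge2^{M_i-1}e^{-K/n_i}r_i .
\]
Thus $M_i\le1+2K/n_i$.

\emph{Conclusion.} Let $k\le K$, and suppose that $u_0,\dots,u_{k-1}\ge1$. By Lemma~\ref{lem:valley}, $\gamma_j\le\Gamma$ for $j<k$. Therefore
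\[
\sum_{j<k}\gamma_j\le K2^{-m}\Gamma+\sum_{i=1}^m2\Gamma_i\Big(1+\frac{2K}{n_i}\Big)\lesssim\Gamma\Big(1+\frac Kn\Big)=\eps^{\vartheta-2}\big(\eps+K\eps^{2/(1+\vartheta)}\big).
\]
Take $\eps=c_0K^{-(1+\vartheta)/2}$ with a sufficiently small constant $c_0>0$. The sum is then at most $2\eps^{\vartheta-2}$, so $u_k\ge1$. By induction, $a_k\ge\eps/2$ for all $k\le K$.

For $\vartheta<1/3$, the bound on $\cE_K$ follows from Theorem~\ref{thm:rough}, since $1/(2-\vartheta)\le(1+\vartheta)/2$. For $\vartheta=1$, the matching upper bound is \eqref{eq:known}. \qed

\section{Short steps with momentum}\label{app:momentum}

\begin{proposition}
On $\cF_\vartheta$ there is a first-order method with feasible iterates such that $\norm{x_{k+1}-x_k}\le t(x_k)$ and $\min_{k\le K}a_k\lesssim K^{-\min\{1,(1+3\vartheta)/2\}}$.
\end{proposition}

\begin{proof}
We run the accelerated Polyak minorant scheme of \citet{dll} with a small constant weight, in stages with targets $\eps=1,\frac12,\dots$. A stage starts from $y_0=z_0$ with gap at most $2\eps$, and ends at its first point with gap at most $\eps$. Put $\eta=\min\{\eps/4,(\eps/4)^{2/(1+3\vartheta)}\}$, and define
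\[
v_i=(1-\eta)y_i+\eta z_i,\qquad z_{i+1}=\Proj_{\cX\cap H_i}(z_i),\qquad y_{i+1}=(1-\eta)y_i+\eta z_{i+1},
\]
where $H_i=\{z:f(v_i)+\inner{\nabla f(v_i)}{z-v_i}\le f_\star\}$.

Fix a minimizer $x_\star$ with $\norm{x_0-x_\star}\le1$. Since $x_\star\in H_i$, all these points stay within distance one of $x_\star$, and $\sum_i\norm{z_{i+1}-z_i}^2\le1$. The iterates are $y_0,v_0,y_1,v_1,\dots$. Their steps have length at most $2\eta\le\eps/2$, which is below the Polyak radius during the stage. Convexity and H\"older continuity at $v_i$ give
\[
f(y_{i+1})-f_\star\le(1-\eta)\big(f(y_i)-f_\star\big)+\big(\eta\norm{z_{i+1}-z_i}\big)^{1+\vartheta}.
\]
For $N=\lceil2/\eta\rceil\le4/\eta$, H\"older's inequality then yields
\[
f(y_N)-f_\star\le2e^{-2}\eps+\eta^{1+\vartheta}N^{(1-\vartheta)/2}\le2e^{-2}\eps+2\eta^{(1+3\vartheta)/2}\le\eps .
\]
The stage thus has $\lesssim1/\eta$ steps. Summing over the stages gives the rate.
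\end{proof}

\end{document}
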